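# A Square-Root Threshold for the Hybrid Forward–Backward Algorithm with Normalized Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the hybrid forward–backward algorithm of Liu, Qin and Yao with their uncapped inertial rule, which moves each iterate a prescribed distance $\tau_n$ in the direction of the preceding step. We consider the least-norm minimizer of a convex composite problem, with a constant step at most $1/(2L)$, regularization weights $\eta_n=\delta n^{-\alpha}$, $0<\alpha<1$, and lengths $\tau_n=\tau n^{-\beta}$. The known condition for strong convergence is $\beta>\alpha$. Suppose that both terms of the objective are constant along a subspace, and that the projections of the two starting points onto it are linearly independent. We prove that the iterates converge strongly to the least-norm minimizer if and only if $\beta>\alpha/2$. Without this independence, the condition $\beta>\alpha$ can be necessary. Two auxiliary scalar variables make $\beta>\alpha/2$ sufficient for every starting pair, with no symmetry assumption. The proof is based on a discrete angular momentum.

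**Keywords:** forward–backward method; hybrid steepest descent method; normalized inertia; angular momentum; strong convergence

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The solutions of
$$0\in\partial g(x)+\nabla f(x)\tag{1}$$
form the set $\Omega=\arg\min(f+g)$. They are also the fixed points of the forward–backward operator
$$T=\operatorname{prox}_{\nu g}\circ(Id-\nu\nabla f),\qquad \nu>0 .$$

To select one fixed point, Yamada [2] followed each application of $T$ by a small step along a strongly monotone operator $S$. Inertial extrapolation was added to the proximal point method by Alvarez and Attouch [3], and to the forward–backward method by Lorenz and Pock [4]. Liu, Qin and Yao [1] combined the two devices:
$$w_n=p_n+\mu_n(p_n-p_{n-1}),\qquad p_{n+1}=(Id-\eta_nS)Tw_n .\tag{2}$$
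We have absorbed their constant factor into $\eta_n$. Their convergence theorem requires $\mu_n\|p_n-p_{n-1}\|=o(\eta_n)$, a condition also found in Halpern and viscosity methods [5]. In Remark 2 of [1] it is enforced by the choice
$$\mu_n=\frac{\tau_n}{\|p_n-p_{n-1}\|},\qquad \tau_n=o(\eta_n).\tag{3}$$

Rule (3) has no cap on $\mu_n$, unlike the on-line rules in [4,6]. The extrapolation has length exactly $\tau_n$, however short the preceding step was. Since only its direction comes from the past, it can drive the iterates away from the solution. This raises the following question.

*How large an error does this push leave, and is $\tau_n=o(\eta_n)$ the right condition for it?*

We answer it for $S=Id$, the choice used in the experiments of [1], and for power-law parameters. A heuristic suggests that there are two answers. A particle of speed $\tau$ moving on a line stalls where the restoring force $\eta r$ equals the push, at $r=\tau/\eta$. In a plane it can turn, and the balance $\eta r=\tau^2/r$ gives the much smaller radius $r=\tau/\sqrt\eta$. Theorem 1 shows that, when the problem has two flat directions, any nonzero initial angular momentum in those directions enforces the second scale. The problem is otherwise an arbitrary convex composite problem. Theorem 2 shows that the first scale occurs when the angular momentum vanishes.

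We know of no earlier convergence result for the uncapped rule beyond $\tau_n=o(\eta_n)$. The weak convergence theorems in [3,4,7] bound the inertial coefficients away from one. The recent strong convergence theorems [8,9] for accelerated methods with Tikhonov regularization use prescribed coefficients. Neither group covers a state-dependent coefficient with no prescribed upper bound.

Three ideas behind our proof come from elsewhere. Circular motion of self-propelled particles in a quadratic potential is known in physics [10]. Our logarithmic energy is related to the Hamiltonian form of constant-speed dynamics [11]. Correcting an energy by a position–velocity term is a classical device [12].

## 2. Preliminaries

**Lemma 1** (cf. [13])**.** *Let $\phi$ be convex with a $\frac12$-Lipschitz gradient, let $\psi$ be proper, convex and lower semicontinuous, and let $q=\operatorname{prox}_\psi(w-\nabla\phi(w))$. Then, for all $y\in H$,*
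$$(\phi+\psi)(q)\le(\phi+\psi)(y)+\langle w-q,q-y\rangle+\tfrac14\|w-q\|^2 .$$

**Proof.** Add the inequalities
$$\phi(q)\le\phi(w)+\langle\nabla\phi(w),q-w\rangle+\tfrac14\|q-w\|^2,\qquad \phi(w)\le\phi(y)+\langle\nabla\phi(w),w-y\rangle,$$
and $\psi(q)\le\psi(y)+\langle w-\nabla\phi(w)-q,\,q-y\rangle$. □

**Lemma 2.** *Let $T$ be nonexpansive, with a fixed point $a$ of least norm. For $\lambda>0$, let $z(\lambda)$ be the unique solution of $Tz=(1+\lambda)z$. Then $z(\lambda)\to a$ strongly as $\lambda\to0$, and*
$$\|z(\lambda)\|\le\|a\|,\qquad \|z(\lambda)-z(\lambda')\|\le\frac{|\lambda-\lambda'|}{\lambda}\|a\| .$$

**Proof.** The convergence is Browder's theorem [14]. Put $z=z(\lambda)$ and $z'=z(\lambda')$. Monotonicity of $Id-T$ gives $\langle z,z-a\rangle\le0$ and $\langle\lambda z-\lambda'z',z-z'\rangle\le0$. These imply the two bounds. □

The next lemma is the main estimate. For $\eta\in(0,1)$, set
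$$\varepsilon=\sqrt\eta,\qquad \lambda=\frac{\eta}{1-\eta},\qquad \gamma=\frac1{2-\eta},\qquad \theta=1+\frac{\gamma\eta}2 .$$
For $t\ge0$, set
$$\chi(t)=\max\Big\{0,\,1-\frac{t-1}{100}\Big\},\qquad \omega(t)=\frac{(t-1)^2}{t+1}.$$
For $x\in H$ and a unit vector $u$, define
$$\Gamma_\eta(x,u)=\gamma\,\chi(\|x\|^2)\big(1-\|u-\varepsilon x\|^2\big),\qquad \Psi_\eta(x,u)=\|x\|^2-\Gamma_\eta(x,u).$$
The function $\Gamma_\eta$ vanishes for $\|x\|^2\ge101$. Hence $|\Gamma_\eta|\le C\varepsilon$, and $\Gamma_\eta$ is Lipschitz in $(x,\varepsilon)$, with absolute constants.

**Lemma 3.** *There are absolute constants $\bar\eta,c_0>0$ with the following property. Let $0<\eta\le\bar\eta$ and $s>0$. Suppose that $x,x',\xi\in H$ and unit vectors $u,u'$ satisfy*
$$su'=u-\varepsilon x-\xi,\qquad x'=x+\varepsilon su',\qquad Z:=\frac2\varepsilon\langle\xi,x'\rangle+\|\xi\|^2\ge0 .\tag{4}$$
*Then*
$$\begin{aligned}&\theta\log s^2+\Psi_\eta(x',u')-\Psi_\eta(x,u)+2s\langle\xi,u'\rangle+\tfrac12\|\xi\|^2\\&\qquad\le-c_0\big(\eta\,\omega(\|x'\|^2)+\eta Z+\|\xi\|^2\big).\end{aligned}\tag{5}$$

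**Proof.** Write
$$t=\|x\|^2,\quad t'=\|x'\|^2,\quad \Delta=t'-t,\quad X=t'-1,\quad \sigma=s-1,\quad h=\langle\xi,u'\rangle,$$
and put $Y=1-\|u-\varepsilon x\|^2$ and $Y'=1-\|u'-\varepsilon x'\|^2$. From (4),
$$Y=1-s^2-2sh-\|\xi\|^2,\qquad 2\varepsilon s\langle u',x'\rangle=\Delta+\eta s^2,\qquad u=(1-\eta)su'+\varepsilon x'+\xi .\tag{6}$$
Taking the squared norm in the last identity gives
$$1=(1-\eta)(1-Y+\Delta)+\eta(t'+Z).$$
The middle identity determines $Y'$. Thus
$$Y=\Delta+\lambda(X+Z),\qquad Y'=\frac\Delta s+\eta\sigma-\eta X .\tag{7}$$

Let $\mathcal Q$ denote the left side of (5), and abbreviate $\Gamma=\Gamma_\eta(x,u)$ and $\Gamma'=\Gamma_\eta(x',u')$. By (6), (7) and $\theta\log s^2\le2\sigma+\gamma\eta\sigma$,
$$\mathcal Q\le-\sigma^2+\gamma\eta\sigma-\tfrac12\|\xi\|^2-\lambda(X+Z)-(\Gamma'-\Gamma).\tag{8}$$
Note that $-\sigma^2+\gamma\eta\sigma\le\eta^2$. We distinguish three cases, with $\eta$ small in each.

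*Case 1: $\min\{t,t'\}\ge101$.* Here $\Gamma=\Gamma'=0$, $X\ge100$ and $\omega(t')\le X$. So (8) implies (5).

*Case 2: $\|\xi\|\ge\eta^{1/5}$.* We have $\omega(t')\le X+2$ and
$$\eta^2+2\lambda+|\Gamma|+|\Gamma'|\le C\sqrt\eta\le\tfrac14\|\xi\|^2 .$$
Again (8) implies (5).

*Case 3: $\min\{t,t'\}<101$ and $\|\xi\|<\eta^{1/5}$.* All $o$-terms below are uniform as $\eta\to0$. The first identity in (4) or the last in (6) gives $\sigma=o(1)$. Consequently $\|x'-x\|=O(\varepsilon)$ and $t'\le102$. Put
$$D=\sigma^2+\|\xi\|^2+\lambda X^2 .$$
Then $D=o(1)$, $\lambda|X|=O(\varepsilon\sqrt D)$ and $\lambda Z=O(\varepsilon\|\xi\|)$. By (6) and (7),
$$Y=-2(\sigma+h)+o(\sqrt D),\qquad \Delta=-2(\sigma+h)+o(\sqrt D).\tag{9}$$

Set $\chi_0=\chi(t)$ and $\chi_1=\chi(t')$. We have
$$\Gamma'-\Gamma=\gamma\chi_1(Y'-Y)+\gamma(\chi_1-\chi_0)Y,\qquad Y'-Y=-\frac\sigma s\Delta+\eta\sigma-(\eta+\lambda)X-\lambda Z .$$
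Since $\gamma(\eta+\lambda)=\lambda$, inequality (8) becomes
$$\mathcal Q\le-\sigma^2-\tfrac12\|\xi\|^2-(1-\chi_1)\lambda X-(1-\gamma\chi_1)\lambda Z+\mathcal R,$$
where
$$\mathcal R=\gamma(1-\chi_1)\eta\sigma+\gamma\chi_1\frac\sigma s\Delta-\gamma(\chi_1-\chi_0)Y .$$
Now $0\le\chi_1\le1.01$, $|1-\chi_1|\le|X|/100$, $|\chi_1-\chi_0|\le|\Delta|/100$ and $\gamma=\frac12+o(1)$. Using (9) and $-\sigma(\sigma+h)\le h^2/4$, we obtain
$$\mathcal R\le-\chi_1\sigma(\sigma+h)+\tfrac1{50}(\sigma+h)^2+o(D)\le0.04\,\sigma^2+0.3\,\|\xi\|^2+o(D).$$
Finally, $(1-\chi_1)X\ge X^2/101$ for $-1\le X\le101$, and $1-\gamma\chi_1\ge0.4$. Hence $\mathcal Q\le-c(D+\lambda Z)$ for an absolute $c>0$. As $\omega(t')\le X^2$, this proves (5). □

## 3. Main Results

**Assumption 1.**

(a) $\Omega\ne\emptyset$, and the constant step $\nu>0$ satisfies $\nu L\le\frac12$.

(b) $E$ is a closed subspace of $H$ such that $f(x+e)=f(x)$ and $g(x+e)=g(x)$ for all $x\in H$ and $e\in E$.

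We write $a$ for the least-norm point of $\Omega$ and $\Pi$ for the orthogonal projection onto $E$. Under (a), $T$ is nonexpansive. The following is scheme (2) with $S=Id$ and the coefficient in (3).

**Algorithm 1** (normalized inertia)**.** Given $p_0,p_1\in H$, for $n\ge1$ compute
$$u_n=\frac{p_n-p_{n-1}}{\|p_n-p_{n-1}\|},\qquad w_n=p_n+\tau_nu_n,\qquad q_n=Tw_n,\qquad p_{n+1}=(1-\eta_n)q_n ,$$
with $u_n=0$ if $p_n=p_{n-1}$.

**Assumption 2.** $\eta_n=\delta n^{-\alpha}$ and $\tau_n=\tau n^{-\beta}$, where $\delta,\alpha\in(0,1)$ and $\tau,\beta>0$.

Let $\varepsilon_n,\lambda_n,\theta_n$ be the quantities of Section 2 for $\eta=\eta_n$, and put
$$z_n=z(\lambda_n),\qquad \rho_n=\frac{(1-\eta_n)\tau_n}{\sqrt{\eta_n}}\asymp n^{\alpha/2-\beta}.$$
Thus $z_n$ is the fixed point of $(1-\eta_n)T$, and $z_n\to a$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\Pi p_0,\Pi p_1$ are linearly independent. Then Algorithm 1 has the following properties.*

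*(i) There is a constant $C$ such that, for $n\ge2$,*
$$\|p_{n+1}-z_n\|^2\le C\big(\rho_n^2\log n+\|a\|\rho_n+\|a\|^2n^{\alpha-1}\big).$$

*(ii) If $\beta<1-\alpha/2$, or if $a=0$, then*
$$\lim_{n\to\infty}\frac1n\sum_{j=1}^n\Big(\frac{\|p_{j+1}-z_j\|}{\rho_j}-1\Big)^2=0 .$$

*(iii) The sequence $(p_n)$ converges strongly to $a$ if and only if $\beta>\alpha/2$. In that case $(w_n)$ and $(q_n)$ also converge strongly to $a$.*

**Proof.** Constants below may depend on the data and the starting points, but not on $n$.

*Step 1: Angular momentum.* By Assumption 1(b), all gradients of $f$ and subgradients of $g$ are orthogonal to $E$. Hence $\Pi T=\Pi$ and $\Pi z_n=0$. Let
$$[y,y']=\big(\|y\|^2\|y'\|^2-\langle y,y'\rangle^2\big)^{1/2}$$
be the area spanned by $y$ and $y'$, and set $\ell_n=[\Pi p_n,\Pi u_n]$. By hypothesis, $\ell_1>0$. Since $\Pi p_{n+1}=(1-\eta_n)(\Pi p_n+\tau_n\Pi u_n)$,
$$\|p_{n+1}-p_n\|\,\ell_{n+1}=[\Pi p_n,\Pi p_{n+1}]=(1-\eta_n)\tau_n\ell_n .$$
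By induction, $\ell_n>0$ and $\|u_n\|=1$ for all $n$. Moreover,
$$\ell_{n+1}=\frac{\ell_n}{s_n},\qquad\text{where}\quad s_n=\frac{\|p_{n+1}-p_n\|}{(1-\eta_n)\tau_n}.\tag{10}$$

*Step 2: Rescaling.* Define
$$x_n=\frac{p_n-z_n}{\rho_n},\qquad x_n'=\frac{p_{n+1}-z_n}{\rho_n},\qquad \xi_n=\frac{w_n-q_n+\lambda_nz_n}{\tau_n}.$$
Using $q_n=(1+\lambda_n)p_{n+1}$ and $\lambda_n\rho_n=\varepsilon_n\tau_n$, we find
$$s_nu_{n+1}=u_n-\varepsilon_nx_n-\xi_n,\qquad x_n'=x_n+\varepsilon_ns_nu_{n+1}.$$
These are the two identities in (4). Let $Z_n$ be the corresponding value of $Z$.

Consider the convex function
$$F_n(y)=\nu f(y-\lambda_nz_n)+\lambda_n\langle z_n,y\rangle+\nu g(y).$$
Its forward–backward map with unit step is $y\mapsto T(y-\lambda_nz_n)$. This map fixes $\bar q_n=(1+\lambda_n)z_n$, which therefore minimizes $F_n$. It sends $w_n+\lambda_nz_n$ to $q_n$, with residual $\tau_n\xi_n$. Put
$$G_n=\frac{2}{\tau_n^2}\big(F_n(q_n)-F_n(\bar q_n)\big),\qquad \widetilde G_n=\frac{2}{\tau_n^2}\big(F_n(q_{n-1})-F_n(\bar q_n)\big).$$

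Since $q_n-\bar q_n=\tau_nx_n'/\varepsilon_n$, Lemma 1 with $y=\bar q_n$ gives
$$0\le G_n\le Z_n .\tag{11}$$
So Lemma 3 applies for all large $n$. Since $q_n-q_{n-1}=\tau_ns_nu_{n+1}+(\lambda_n-\lambda_{n-1})p_n$, Lemma 1 with $y=q_{n-1}$ gives
$$G_n\le\widetilde G_n+2s_n\langle\xi_n,u_{n+1}\rangle+\tfrac12\|\xi_n\|^2+\frac{2(\lambda_n-\lambda_{n-1})}{\tau_n}\langle\xi_n,p_n\rangle .\tag{12}$$

*Step 3: Variation of the parameters.* Set
$$\zeta_n=\frac{\|a\|}{n\rho_n},\qquad N_n=1+\|x_n'\|^2+G_n,\qquad e_n=\frac{N_{n-1}}n+\zeta_n\sqrt{N_{n-1}}+\zeta_n^2 .$$
Each of $\eta_n,\lambda_n,\tau_n,\rho_n,\theta_n$ changes by a factor $1+O(1/n)$ from one index to the next. Lemma 2 gives $\|z_n-z_{n-1}\|\le C\rho_n\zeta_n$. Therefore
$$\|x_n-x_{n-1}'\|\le C\Big(\frac{\|x_{n-1}'\|}n+\zeta_n\Big),$$
and the Lipschitz property of $\Gamma_\eta$ yields
$$\Psi_{\eta_n}(x_n,u_n)\le\Psi_{\eta_{n-1}}(x_{n-1}',u_n)+Ce_n .\tag{13}$$

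On the domain of $g$, the difference $F_n-F_{n-1}$ is Lipschitz, with constant at most
$$\tfrac32\|\lambda_nz_n-\lambda_{n-1}z_{n-1}\|\le C\eta_n\rho_n\zeta_n .$$
Also $\|q_{n-1}-\bar q_n\|\le C\rho_n(\|x_n\|+\zeta_n)$ and $F_{n-1}(\bar q_n)\ge F_{n-1}(\bar q_{n-1})$. As $\eta_n\rho_n^2\le\tau_n^2$, it follows that
$$\widetilde G_n\le\frac{\tau_{n-1}^2}{\tau_n^2}G_{n-1}+C\zeta_n(\|x_n\|+\zeta_n)\le G_{n-1}+Ce_n .\tag{14}$$

Finally, $\|p_n\|\le\rho_n\|x_n\|+\|a\|$. So the last term of (12) is at most
$$C\varepsilon_n\Big(\frac{\|x_n\|}n+\zeta_n\Big)\|\xi_n\|\le c_0\|\xi_n\|^2+Ce_n .\tag{15}$$

*Step 4: The Lyapunov sequence.* Define
$$V_n=-\log\ell_{n+1}^2+\frac{\Psi_{\eta_n}(x_n',u_{n+1})+G_n}{\theta_n},\qquad W_n=\omega(\|x_n'\|^2)+G_n .$$
By (10), the first term of $V_n$ increases by exactly $\log s_n^2$. Combine Lemma 3 with (11)–(15), and note that replacing $\theta_n$ by $\theta_{n-1}$ in the terms of index $n-1$ costs at most $CN_{n-1}/n$. Since $\theta_n\le\frac32$, for large $n$ we get
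$$V_n-V_{n-1}\le-c_1\eta_nW_n+Ce_n,\qquad c_1=\tfrac23c_0 .$$

The inequality $1+t\le\omega(t)+4$ gives $N_n\le W_n+4$. Because $1/n=o(\eta_n)$, Young's inequality then gives, for large $n$,
$$Ce_n\le\frac{c_1}2\eta_{n-1}W_{n-1}+C'\Big(\frac1n+\zeta_n+\frac{\zeta_n^2}{\eta_n}\Big).$$
Here $\zeta_n\le C\|a\|n^{\beta-\alpha/2-1}$ and $\zeta_n^2/\eta_n\le C\|a\|^2n^{2\beta-2}$. Summing, we obtain
$$V_n+\frac{c_1}2\sum_{j=1}^n\eta_jW_j\le C\Sigma_n,\qquad \Sigma_n=\log n+\|a\|n^{\beta-\alpha/2}+\|a\|^2n^{2\beta-1}.$$

To bound $V_n$ from below, use $\Pi z_n=0$, which gives $\ell_{n+1}\le\|\Pi p_{n+1}\|\le\rho_n\|x_n'\|$. Hence
$$V_n\ge\tfrac23\|x_n'\|^2-\log\|x_n'\|^2-\log\rho_n^2-C\ge\tfrac12\|x_n'\|^2-C\log n .$$
We conclude that
$$\|x_n'\|^2+\sum_{j=1}^n\eta_jW_j\le C\Sigma_n\qquad(n\ge2).\tag{16}$$

*Step 5: Conclusion.* Multiplying the bound on $\|x_n'\|^2$ by $\rho_n^2$ proves (i).

Since $(\sqrt t-1)^2\le\omega(t)$ and $\eta_j\ge\eta_n$ for $j\le n$, the average in (ii) is at most $C\Sigma_n/n^{1-\alpha}$. This tends to zero if $\beta<1-\alpha/2$ or $a=0$, which proves (ii).

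If $\beta>\alpha/2$, then (i) and $z_n\to a$ give $p_n\to a$. The assertions on $w_n$ and $q_n$ follow from $\tau_n,\eta_n\to0$. If $\beta\le\alpha/2$, then $\beta<1-\alpha/2$ and $\inf_n\rho_n>0$. By (ii), $\|p_{n+1}-z_n\|$ does not tend to zero, so $(p_n)$ does not converge strongly to $a$. □

**Remark 1.** For $\alpha/2<\beta\le\alpha$, the ratio $\mu_n\|p_n-p_{n-1}\|/\eta_n$ equals $\tau_n/\eta_n$ at every step. It is bounded away from zero, and it tends to infinity if $\beta<\alpha$. Thus condition (C₃) of [1] fails along the very sequences that Theorem 1 proves convergent.

The next result shows that the independence hypothesis cannot be omitted.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $0\in\Omega$. Let $p_0,p_1$, not both zero, lie on a one-dimensional subspace of $E$. Then*
$$\limsup_{n\to\infty}\frac{\eta_n}{\tau_n}\|p_n\|=1 .$$
*In particular, $p_n\to a=0$ if and only if $\beta>\alpha$.*

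**Proof.** Since $E\subset\Omega$, the iterates stay on the line and satisfy $p_{n+1}=(1-\eta_n)(p_n+\tau_nu_n)$. With $t_n=\eta_n\|p_n\|/\tau_n$,
$$t_{n+1}\le(1+C/n)(1-\eta_n)(t_n+\eta_n).$$
As $1/n=o(\eta_n)$ and $\sum_n\eta_n=\infty$, this gives $\limsup_n t_n\le1$.

We claim that $u_n\ne0$ infinitely often. Otherwise the sequence is eventually constant, hence eventually zero. But $p_{n+1}=p_n=0$ forces $u_n=0$, that is, $p_{n-1}=0$. Going backwards gives $p_0=p_1=0$, a contradiction.

Suppose now that $t_n\le\vartheta<1$ for all large $n$. Starting from a large index with $u_n\ne0$, every increment
$$p_{n+1}-p_n=(1-\eta_n)\tau_nu_n-\eta_np_n$$
has the direction of $u_n$ and length at least $(1-\vartheta)\tau_n/2$. Hence $\|p_{2n}-p_n\|\ge cn\tau_n$ for some $c>0$ and all large $n$. This contradicts
$$\|p_{2n}\|+\|p_n\|=O(\tau_n/\eta_n)=o(n\tau_n).\qquad\square$$

**Remark 2.** When $0\in\Omega$, Theorem 1(i) gives $\|p_n\|=O(\tau_n\sqrt{\log n/\eta_n})$. Compared with Theorem 2, an arbitrarily small perturbation that makes $\Pi p_0,\Pi p_1$ independent reduces the error by a factor of $\sqrt{\eta_n}$, up to a logarithm. This holds also in the range $\beta>\alpha$ covered by [1].

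One flat direction is not enough. Let $f=0$ and let $g$ be the indicator function of a line through the origin. All iterates from $p_2$ on lie on that line. The proof of Theorem 2 then applies to every starting pair with $p_2\ne0$.

A problem without flat directions can be supplied with two of them.

**Algorithm 2** (two auxiliary variables)**.** Given $p_0,p_1\in H$, set $y_0=(1,0)$ and $y_1=(0,1)$ in $\mathbb R^2$. For $n\ge1$ compute
$$\mu_n=\frac{\tau_n}{\sqrt{\|p_n-p_{n-1}\|^2+\|y_n-y_{n-1}\|^2}},$$
$$p_{n+1}=(1-\eta_n)\,T\big(p_n+\mu_n(p_n-p_{n-1})\big),\qquad y_{n+1}=(1-\eta_n)\big(y_n+\mu_n(y_n-y_{n-1})\big).$$

**Corollary 1.** *Suppose that Assumptions 1(a) and 2 hold, with $\beta>\alpha/2$. For every $p_0,p_1\in H$, Algorithm 2 is well defined and $p_n\to a$ strongly.*

**Proof.** Regard $f$ and $g$ as functions on $H\times\mathbb R^2$ that do not depend on the second variable, and take $E=\{0\}\times\mathbb R^2$. Algorithm 2 is Algorithm 1 for this problem, whose least-norm solution is $(a,0)$. The vectors $y_0,y_1$ are independent, so Theorem 1 applies. Step 1 of its proof shows that the denominator never vanishes. □

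## 4. Application to Signal Reconstruction

Consider measurements $b\in\mathbb R^j$ of a signal in $\mathbb R^i$, taken with a matrix $Q\ne0$, where $i\ge j+2$. Take
$$f(x)=\tfrac12\|Qx-b\|^2,\qquad 0<\nu\le\frac1{2\|Q\|^2},$$
and let the parameters satisfy Assumption 2.

If $g=0$, or more generally if $g$ depends only on $Qx$ and $\Omega\ne\emptyset$, then Assumption 1 holds with $E=\ker Q$. This subspace has dimension at least two. The starting pairs with dependent projections onto it form a proper algebraic subset of $\mathbb R^{2i}$, which has measure zero. Thus, for almost every starting pair, Algorithm 1 converges to the least-norm reconstruction exactly when $\beta>\alpha/2$.

The Lasso penalty used in [1], a positive multiple of $\|x\|_1$, has no flat direction. Corollary 1 applies instead. For example, take $\eta_n=\frac12n^{-2/3}$ and $\tau_n=n^{-1/2}$. Algorithm 2 then converges to the least-norm Lasso solution from every starting pair, although $\tau_n/\eta_n\to\infty$.

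## 5. Conclusions

Under Assumptions 1 and 2, the admissible length of the normalized inertial step depends on the initial angular momentum in the flat directions. If it is nonzero, the exact condition for convergence to the least-norm solution is $\tau_n=o(\sqrt{\eta_n})$. If it vanishes, the condition $\tau_n=o(\eta_n)$ of [1] can be necessary. These results describe stability and do not assert acceleration: in the range of Theorem 1(ii), the push keeps the iterates, on average, at distance asymptotic to $\tau_n/\sqrt{\eta_n}$ from the regularization path.

We have not treated a general operator $S$, non-potential inclusions, variable or larger forward–backward steps, or the endpoint $\alpha=1$ used in the experiments of [1].

## References

1. Liu, L.; Qin, X.; Yao, J.-C. A hybrid forward–backward algorithm and its optimization application. *Mathematics* **2020**, *8*, 447.
2. Yamada, I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*; Elsevier, 2001; pp. 473–504.
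3. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
4. Lorenz, D.A.; Pock, T. An inertial forward-backward algorithm for monotone inclusions. *J. Math. Imaging Vis.* **2015**, *51*, 311–325.
5. Tan, B.; Zhou, Z.; Li, S. Strong convergence of modified inertial Mann algorithms for nonexpansive mappings. arXiv:2001.07346.
6. Liang, J.; Fadili, J.; Peyré, G. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.* **2017**, *27*, 408–437.
7. Johnstone, P.R.; Moulin, P. Local and global convergence of a general inertial proximal splitting scheme. arXiv:1602.02726.
8. Shehu, Y. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145.
9. Strong convergence without an eventual ball condition: Inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930.
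10. Erdmann, U.; Ebeling, W.; Schimansky-Geier, L.; Schweitzer, F. Brownian particles far from equilibrium. *Eur. Phys. J. B* **2000**, *15*, 105–113.
11. Dettmann, C.P.; Morriss, G.P. Hamiltonian formulation of the Gaussian isokinetic thermostat. *Phys. Rev. E* **1996**, *54*, 2495–2500.
12. Haraux, A.; Zuazua, E. Decay estimates for some semilinear damped hyperbolic problems. *Arch. Ration. Mech. Anal.* **1988**, *100*, 191–206.
13. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
14. Browder, F.E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Ration. Mech. Anal.* **1967**, *24*, 82–90.
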